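# A Sharp Threshold for Sparse Recovery with Non-linear Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many data points basis pursuit needs to recover a $D$-sparse combination of $N$ correlated non-linear Fourier features. Özçelikkale showed that order $D\ln^2N$ points suffice for random signs and a nearly diagonal kernel matrix $K$. We show that the answer is $(1+o(1))\,\kappa\ln(N/D)$, where $\kappa$ is the value of an explicit convex program in $K$. For well-conditioned kernel matrices and a polynomial range of sparsity levels, this number is sufficient for every sign pattern and necessary for random phases. Both statements hold for each individual support, with no coherence condition.

**Keywords:** Fourier features, kernel matrix, basis pursuit, sharp threshold, compressive sensing.

## 1. Introduction

Suppose that we observe pairs $(x_i,y_i)$, $i=1,\dots,M$, where the inputs are i.i.d. and the labels come from an unknown function. In the sparse non-linear Fourier feature (NFF) model of Özçelikkale [1], which is motivated by [2], this function is a combination of $D$ out of $N$ known complex exponentials. The features are generally correlated, and their Gram matrix is a kernel matrix $K$. The main theorem of [1] bounds, in terms of $K$, the number of data points sufficient for exact recovery.

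In this article, we replace that bound by a threshold. We identify the functional of $K$ that governs recovery, and we prove upper and lower bounds whose leading constants agree.

**Related work and contributions.** The bound of [1] is at least of order $D\lambda_{min}^{-2}(K)\ln^2N$. It requires random signs and off-diagonal entries of $K$ of size $O((D\ln N)^{-1/2})$.

For bounded orthonormal systems, order $D\ln N$ points suffice for any fixed signal [3]. Kueng and Gross [4] extended this to correlated systems, with factors that involve the condition number and a uniform bound on the dual system. For simultaneous recovery of all sparse signals in bounded Riesz systems, [5, 6] give order $L\ln^2(2L)\ln N$, where $L=D/\lambda_{min}(K)$. For flat orthogonal transforms, [7] gives order $D\ln(2D)\ln(2eN/D)$. None of these results locates a threshold.

Thresholds are known for Gaussian matrices [8, 9], and [10] gives a criterion for other matrices to exhibit a Gaussian transition. To our knowledge, Thm. 3.1 is the first sharp threshold for correlated Fourier features with a prescribed support. Its converse applies to each admissible data distribution, frequency set and support, and not only to a worst-case example.

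Our functional $\kappa$ is the squared norm of a minimal-norm dual certificate [11] for the population problem. It is related to the compatibility constant [12]. The proof borrows the following techniques:

- the golfing scheme with discarded batches [13];
- randomized Kaczmarz steps [14] and iterated clipping [15];
- the large-deviation approach to random convex hulls [16], implemented here with Riesz products;
- Maurey's empirical method [17].

The two main new steps are a way of reusing data to make an approximate certificate exact, and a converse that needs no independence between the features.

**Notation.** We write $j=\sqrt{-1}$. The conjugate, transpose and conjugate transpose are denoted by $^*$, $^T$ and $^H$. For an index set $S$, $v_S$ is the restriction of $v$ and $K_S$ is the principal submatrix of $K$. Vectors indexed by $S$ are extended by zero when needed. Distances to sets are Euclidean. Limits are taken as $N\to\infty$, "w.h.p." means with probability tending to one, and $o_P$ refers to convergence in probability. The constants $c,C$ may depend on parameters declared to be fixed.

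## 2. Signal Model and Problem Statement

Let $\Omega=\{\omega_1,\dots,\omega_N\}\subset\mathbb R^d$ and define
$$
\phi_l(x)=e^{-j\omega_l^Tx},\qquad \phi=[\phi_1;\dots;\phi_N],\qquad f_\theta=\theta^T\phi .
$$
We omit the factor $N^{-1/2}$ used in [1], which does not affect recovery. The inputs $x_i$ are i.i.d. with a symmetric density $p$, and $y_i=f_{\bar\theta}(x_i)$.

The unknown vector $\bar\theta\in\mathbb C^N$ has support $S$, with $|S|=D\ge1$. We set $s=\operatorname{sgn}(\bar\theta_S)^*$. The signs are called Steinhaus if they are independent, uniform on the unit circle, and independent of the data.

Basis pursuit is the program
$$
\min_{\theta\in\mathbb C^N}\|\theta\|_1\quad\text{s.t.}\quad f_\theta(x_i)=y_i,\quad i=1,\dots,M. \tag{1}
$$
We ask for which $M$ its unique minimizer is $\bar\theta$. All of $d$, $p$, $\Omega$ and $\bar\theta$ may vary with $N$.

## 3. Performance Guarantees

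### 3.1. Preliminaries: Kernel Matrices and Certificates

Let $k(\omega)=\mathbb E[e^{-j\omega^Tx}]$. For integers $m\ge1$, let $K^{(m)}$ have entries $k(m(\omega_l-\omega_{l'}))$. The kernel matrix is $K=K^{(1)}=\mathbb E[\phi\phi^H]$. As in [1], we assume $K\succ0$. Define
$$
\lambda=\lambda_{min}(K),\qquad B=\sup_{m\ge1}\lambda_{max}(K^{(m)}),\qquad \tilde\beta=\frac B\lambda,\qquad L=\frac D\lambda,\qquad \Lambda=\ln N .
$$
If $k$ is non-negative and non-increasing along rays, then $0\le K^{(m)}\le K$ entrywise. In that case $\tilde\beta$ is exactly the condition number $\beta$ of $K$. This covers the Gaussian, Cauchy and Laplace data mentioned in [1].

For $a\in[0,1)$, let
$$
\mathcal C_a=\{\eta\in\mathbb C^N:\ \eta_S=s,\ \ |\eta_l|\le1-a\ \text{ for } l\notin S\}.
$$
The quantity that governs recovery is
$$
\kappa=\min_{\eta\in\mathcal C_0}\ \eta^HK^{-1}\eta . \tag{2}
$$
Dropping the constraints outside $S$ gives a lower bound on $\kappa$, and choosing $\eta=s$ gives an upper bound:
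$$
s^HK_S^{-1}s\le\kappa\le s^HK^{-1}s\le L .
$$
Let $\bar\kappa$ be the mean of $\kappa$ under Steinhaus signs. It depends only on $K$ and $S$. Since $\operatorname{tr}K_S=D$,
$$
D\le\operatorname{tr}K_S^{-1}\le\bar\kappa\le\sum_{l\in S}(K^{-1})_{ll}. \tag{3}
$$

### 3.2. Main Result: The Recovery Threshold

**Theorem 3.1.** *Fix $\epsilon,\alpha\in(0,1)$. Assume that $\tilde\beta=N^{o(1)}$ and $D\le N^\alpha$.*

*(a) For any given signs, $\bar\theta$ is w.h.p. the unique minimizer of (1) if*
$$
M\ \ge\ \max\{\kappa\ln(N/D),\ 2L\ln D\}+\epsilon L\ln N . \tag{4}
$$

*(b) Let the signs be Steinhaus, $\alpha<1/2$ and $D\ge(\lambda^{-1}\ln N)^5$. Then $\kappa/\bar\kappa\to1$ in probability, and $\bar\theta$ is w.h.p. not a minimizer of (1) if*
$$
M\le(1-\epsilon)\,\bar\kappa\ln(N/D).
$$

*(c) In the setting of (b), suppose that $\lambda\ge\lambda_0$ for a fixed $\lambda_0>0$ and that $\alpha\le\lambda_0/(2+\lambda_0)$. Then*
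$$
M_\star=\bar\kappa\,\ln(N/D)
$$
*is a sharp threshold: recovery succeeds w.h.p. for $M\ge(1+\epsilon)M_\star$ and fails w.h.p. for $M\le(1-\epsilon)M_\star$.*

The proof is given in Section 6.

**Remark 3.1.** The dimension $d$ is unrestricted, and off-diagonal entries of $K$ may be of constant size. For $K=I_N$, part (c) covers $\ln^5N\le D\le N^{1/3}$.

**Remark 3.2.** Unlike the theorem of [1], Thm. 3.1 is asymptotic. We do not claim that (4) is sharp when $\lambda\to0$ or when the term $2L\ln D$ dominates.

### 3.3. Comparison with the Recovery Guarantee of [1]

Let $k_{max}=\max_{l\ne l'}|K_{ll'}|$ and $q=\sqrt{2\ln(6N/\delta)}$, where $\delta\in(0,1)$. The theorem of [1] assumes Rademacher or Steinhaus signs and
$$
q\sqrt D\,k_{max}\le\lambda . \tag{5}
$$
Substituting its constants shows that its sufficient number of data points satisfies
$$
M_k\ge\frac{56}{3}\,\frac{D\ln^2N}{\lambda^2}+2\beta D\ln N .
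$$
In particular, $\beta=N^{o(1)}$ whenever $M_k\le DN^{o(1)}$. The next result shows that, under (5), the kernel matrix has no first-order effect on the threshold.

**Corollary 3.2.** *Assume (5), Rademacher or Steinhaus signs, and the conditions on $\tilde\beta,\lambda,D$ of Thm. 3.1(c). Then $(1+\epsilon)D\ln(N/D)$ data points suffice w.h.p. For Steinhaus signs, $(1-\epsilon)D\ln(N/D)$ points do not.*

*Proof.* Let $v=Ks$, so that $\mathbb E[v^HK^{-1}v]=D$. Each $v_l-s_l$ is a Rademacher or Steinhaus sum whose coefficient vector has norm at most $1/q$. For $l\notin S$ and $u\ge0$, Hoeffding's inequality [18, Ch. 8] gives
$$
\mathbb P(|v_l|>1+u)\le2e^{-q^2(1+u)^2/2}\le N^{-1}e^{-q^2u}.
$$
Hence $\mathbb E\operatorname{dist}^2(v,\mathcal C_0)\le D/q^2+2/q^4=o(D)$. The triangle inequality now yields $\mathbb E\kappa\le(1+o(1))D$.

On the other hand, $\kappa\ge s^HK_S^{-1}s$, which has mean at least $D$ and variance at most $2D/\lambda^2$. Thus $\mathbb E\kappa/D\to1$ and $\kappa/D\to1$ in probability. The condition on $\alpha$ gives $2L\ln D\le D\ln(N/D)$, so Thm. 3.1(a) and (b) give the claims. ∎

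## 4. Examples

**Example 4.1 (dependence on the support).** Let $d=1$, $\omega_l=l$ and $x\sim\mathcal N(0,\sigma^2)$ with $\sigma$ fixed. Here $k_{max}$ is constant, so (5) fails. The matrix $K$ is Toeplitz with the positive continuous symbol
$$
w(t)=\sum_{n\in\mathbb Z}e^{-\sigma^2n^2/2}e^{jnt}.
$$
Thm. 3.1(c) therefore applies with $\lambda_0=\min w$.

Suppose that $S$ is an interval, and let $W=\frac1{2\pi}\int_0^{2\pi}dt/w(t)>1$. Szegő's theorem gives $D^{-1}\operatorname{tr}K_S^{-1}\to W$. Comparison with the bi-infinite Toeplitz matrix gives $(K^{-1})_{ll}\le W$. By (3), the threshold is $WD\ln(N/D)$.

Suppose instead that the smallest gap in $S$ tends to infinity. Then $K_S\to I_D$ in the maximum row-sum norm, and the vector $K(K_S^{-1}s)$ eventually belongs to $\mathcal C_0$. The threshold is now $D\ln(N/D)$.

**Example 4.2 (part (b) needs an assumption on the signs).** Let $x$ be uniform on $[-\pi,\pi]$, $\omega_l=l$, $S=\{1,\dots,D\}$ and $D\le N^{1/4}$. Let all signs equal $1$. Then $K^{(m)}=I_N$ and $\kappa=L=D$.

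In Thm. 6.1 below, take $g=\sum_{l\in S}\phi_l^*$ and $t=2/D$. The function $u^2/4-\ln I_0(u)$ is positive and increasing for $u>0$, and $t|g(x)|\ge1$ for $|x|\le1/D$. Hence $\mathbb E\ln I_0(t|g|)\le(1-c)/D$. Thms. 6.1 and 6.2 then give recovery from $(1-c')\kappa\ln(N/D)$ points, for an absolute constant $c'>0$.

## 5. Conclusions

For well-conditioned NFF models with random phases, basis pursuit has a sharp threshold at $\bar\kappa\ln(N/D)$ data points over a polynomial range of sparsity levels. The kernel matrix enters this threshold only through the program (2). Our bounds leave open the threshold at larger sparsity levels and its exact value for structured signs.

## 6. Appendix

We assume throughout that $\tilde\beta=N^{o(1)}$ and $D\le N^\alpha$. Since $\lambda\le1\le B$, both $B$ and $1/\lambda$ are $N^{o(1)}$, and $L\le N$ for large $N$.

Let $\mathcal R_m=\operatorname{span}\{\phi(x_1),\dots,\phi(x_m)\}$. For $v\in\mathbb C^N$, define $g_v=\phi^HK^{-1}v$. Then
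$$
\mathbb E[g_v\phi]=v,\qquad \mathbb E|g_v|^2=v^HK^{-1}v\le\|v\|_2^2/\lambda . \tag{6}
$$
Let $\eta_\circ$ be the minimizer in (2), and set $g_\circ=g_{\eta_\circ}$. We write $I_m$ for the modified Bessel functions. In particular, $I_0(u)=\frac1{2\pi}\int_0^{2\pi}e^{u\cos t}dt$, and $0\le\ln I_0(u)\le\min\{u,u^2/4\}$ for $u\geq0$.

The proof rests on four results. The first two construct an approximate certificate and then make it exact. The last two give the converse.

**Theorem 6.1.** *Fix $a\in(0,1)$. Let $\mathbb E|g|^2\le L$ and $\mathbb E[g\phi]\in\mathcal C_a$. Suppose that $t\asymp1/L$, $M_1\asymp L\Lambda$ and*
$$
M_1\big[(1-a)t-\mathbb E\ln I_0(t|g|)\big]\ge\ln(N/D)+a\Lambda . \tag{7}
$$
*Then there is $\hat\eta\in\mathcal R_{M_1}$, determined by $x_1,\dots,x_{M_1}$, with $\operatorname{dist}^2(\hat\eta,\mathcal C_{a/2})=o_P(D)$.*

**Theorem 6.2.** *Fix $a\in(0,1)$, and let $2L\ln D+aL\Lambda\le M_1=O(L\Lambda)$. Let $e\in\mathbb C^N$ be determined by $x_1,\dots,x_{M_1}$, with $\|e\|_2^2=o_P(D)$. Then, for some $M_2=o(L\Lambda)$, the following holds w.h.p. The vectors $\phi_S(x_i)$, $i\le M_1$, span $\mathbb C^S$, and some $\xi\in\mathcal R_{M_1+M_2}$ satisfies*
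$$
\xi_S=e_S,\qquad\|\xi-e\|_\infty=o(1).
$$

**Theorem 6.3.** *Fix $\epsilon\in(0,1)$ and $\alpha<1/2$. For given signs, suppose that $\varrho=\mathbb E|g_\circ|^4/\kappa^2$ satisfies $\varrho=N^{o(1)}$ and $\varrho\Lambda=o(\kappa)$. If $M\le(1-\epsilon)\kappa\ln(N/D)$, then w.h.p. $\bar\theta$ is not a minimizer of (1).*

**Lemma 6.4.** *For Steinhaus signs, $\operatorname{Var}(\sqrt\kappa)\le C/\lambda$. Moreover, w.h.p. over the signs, $\mathbb E_x|g_\circ|^4\le CL^2\Lambda^3/\lambda$.*

We use the following standard inequalities.

- **Bernstein–Freedman [19].** Let $Y_i$ be complex martingale differences with $|Y_i|\le R$, whose conditional second moments sum to at most $V$. Then $\mathbb P\big(|\sum Y_i|>C(\sqrt{Vu}+Ru)\big)\le4e^{-u}$ for $u>0$.
- **Matrix Chernoff [20].** Let $A$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $R$, with $\mathbb EA\succeq\mu I_D$. Then $\mathbb P(\lambda_{min}(A)<\mu/10)\le De^{-\mu/(2R)}$.
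- **Nemirovski [21].** For i.i.d. $Y_i\in\mathbb C^N$, $\mathbb E\|n^{-1}\sum_{i\le n}Y_i-\mathbb EY_1\|_\infty\le C\sqrt{\Lambda/n}\,(\mathbb E\|Y_1\|_\infty^2)^{1/2}$.
- **Gaussian concentration [18, Ch. 8].** A real 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.

We also use two elementary facts. The truncation $[g]_\tau=g\mathbf 1\{|g|\le\tau\}$ satisfies
$$
\|\mathbb E[(g-[g]_\tau)\phi]\|_\infty\le\mathbb E|g|^2/\tau . \tag{8}
$$
For every integer $m\ne0$, the functions $\phi_l^m$ have Gram matrix $K^{(|m|)}$. Hence
$$
\sum_l|\mathbb E[\psi\phi_l^m]|^2\le B\,\mathbb E|\psi|^2\qquad\text{for all }\psi\in L^2(p). \tag{9}
$$

### 6.1. Proof of Thm. 6.1

Let $\tau\to\infty$ so slowly that $\tau^2+\tau\ln\tilde\beta=o(\Lambda)$. Define
$$
G=[tg]_\tau,\qquad\hat\eta=\frac1{M_1t}\sum_{i\le M_1}G(x_i)\phi(x_i).
$$
Note that $\mathbb E|G|^2=O(1/L)$. By (8), $\|\mathbb E\hat\eta-\mathbb E[g\phi]\|_\infty=O(1/\tau)$. Each coordinate of $\hat\eta$ has variance $O(1/\Lambda)$. Hence $\mathbb E\|\hat\eta_S-s\|_2^2=o(D)$.

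Bernstein's inequality gives $\|\hat\eta\|_\infty\le C\tau$ w.h.p. It also gives
$$
\mathbb P(|\hat\eta_l|>1-a/2)\le4e^{-c\Lambda/\tau},\qquad l\notin S. \tag{10}
$$
Call $l\notin S$ a *violation* if $|\hat\eta_l|>1-a/2$. It remains to show that there are $o_P(D/\tau^2)$ violations.

For $|u|=1$, we have the Fourier expansion
$$
\frac{e^{\operatorname{Re}(Gu)}}{I_0(|G|)}=1+2\operatorname{Re}\sum_{m\ge1}\psi_mu^m,\qquad|\psi_m|=\frac{I_m(|G|)}{I_0(|G|)}\le\frac{(|G|/2)^m}{m!}.
$$
The inequality follows by comparing the power series of $I_m$ and $I_0$. Let $\Delta_l=2\sum_{m\ge1}|\mathbb E[\psi_m\phi_l^m]|$. By (9) and the triangle inequality,
$$
\|\Delta\|_2^2\le Be^{\tau}\,\mathbb E|G|^2\le CBe^\tau/L .
$$
Thus at most $C\tilde\beta D\tau^2e^\tau$ indices have $\Delta_l>1/(\tau L)$. By (10) and the choice of $\tau$, the expected number of violations among them is $o(D/\tau^2)$.

Now let $\Delta_l\le1/(\tau L)$. For every $\iota$ with $|\iota|=1$, independence gives
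$$
\mathbb E\exp\Big(M_1t\operatorname{Re}(\iota\hat\eta_l)-\sum_i\ln I_0(|G(x_i)|)\Big)\le(1+\Delta_l)^{M_1}=N^{o(1)}. \tag{11}
$$
The sum in (11) has variance at most $M_1\mathbb E|G|^2=O(\Lambda)$. Hence the event $\mathcal E$ that this sum is at most $M_1\mathbb E\ln I_0(t|g|)+\Lambda^{3/4}$ holds w.h.p.

A violation forces $\operatorname{Re}(\iota\hat\eta_l)\ge1-a$ for some $\iota$ in a fixed finite net of the circle. By (7), (11) and Markov's inequality,
$$
\mathbb P(\mathcal E\text{ holds and }l\text{ is a violation})\le(D/N)\,N^{-a+o(1)} .
$$
Summing over $l$ completes the proof. ∎

### 6.2. Proof of Thm. 6.2

A correction that used only fresh data would add a term of order $L\ln D$ to the count. We avoid this by using the first $M_1$ points again, to cancel fresh rows on $S$.

**Lemma 6.5.** *W.h.p. over the first $M_1$ points, the vectors $\phi_S(x_i)$ span $\mathbb C^S$, and there is a bounded measurable map $\zeta:\mathbb R^d\to\mathcal R_{M_1}$ with*
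$$
\zeta_S(x)=\phi_S(x),\qquad\mathbb E_x\big(\|\zeta(x)\|_\infty-\Lambda^3\big)_+^2\le1/L .
$$

The lemma is proved in Section 6.3. Choose a deterministic $\gamma_0\to0$ such that $\|e\|_2^2\le\gamma_0D$ w.h.p. Condition on the first $M_1$ points, and assume that this bound and the conclusion of the lemma hold.

*Step 1: reducing the error.* Set $v_0=e$ and $\gamma_{i+1}=\gamma_i^{25/24}$. Suppose that $\|v_i\|_2^2\le\gamma_iD$ and $\gamma_i\ge\Lambda^{-8}$. Put
$$
n=\lceil\gamma_i^{1/24}L\Lambda\rceil,\qquad b=\gamma_i^{1/16}\sqrt\Lambda\in[1,\sqrt\Lambda],\qquad\sigma^2=\gamma_iL .
$$
Let $\hat v_i$ be the average of $[g_{v_i}]_{\sigma\sqrt n/b}\,\phi$ over $n$ fresh points. By (6) and (8), every coordinate of $\hat v_i-v_i$ has second moment at most
$$
(b^2+1)\sigma^2/n\le2\gamma_i^{13/12}.
$$
Hence $v_{i+1}=(v_i-\hat v_i)_S$ satisfies $\|v_{i+1}\|_2^2\le\gamma_{i+1}D$, except with probability $2\gamma_i^{1/24}$. By Bernstein's inequality, except with probability $1/N$,
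$$
\|\hat v_i-v_i\|_\infty\le\frac{C\sigma}{\sqrt n}\Big(b+\sqrt\Lambda+\frac\Lambda b\Big)\le C\gamma_i^{1/24}.
$$

Stop when $\gamma_i<\Lambda^{-8}$, which takes $O(\ln\Lambda)$ rounds. We have $\sum_i\gamma_i^{1/24}=o(1)$. Therefore the rounds use $o(L\Lambda)$ points, and w.h.p. they give
$$
e=\sum_i\hat v_i+v+e' .
$$
Here $v$ is supported on $S$ with $\|v\|_2^2\le D\Lambda^{-8}$, while $e'$ vanishes on $S$ and $\|e'\|_\infty=o(1)$.

*Step 2: exact interpolation.* Take $n=\lceil L\sqrt\Lambda\rceil$ further points $x'_i$, and define
$$
\hat v=\mathbb E_x[g_v\zeta]+\frac1n\sum_{i\le n}g_v(x_i')\big(\phi(x'_i)-\zeta(x'_i)\big).
$$
The first term lies in $\mathcal R_{M_1}$, so $\hat v$ lies in the span of the sampled rows. The second term vanishes on $S$. By (6), $\hat v_S=v_S$ exactly, and the mean of $\hat v$ is $v$.

Write $\phi-\zeta=Y_1+Y_2$, where $\|Y_1\|_\infty\le\Lambda^3+1$ and $\|Y_2\|_\infty\le(\|\zeta\|_\infty-\Lambda^3)_+$. Apply Nemirovski's inequality to $g_vY_1$ and the Cauchy–Schwarz inequality to $g_vY_2$. Since $\mathbb E|g_v|^2\le L\Lambda^{-8}$,
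$$
\mathbb E\|\hat v-v\|_\infty\le\Big(C\Lambda^3\sqrt{\Lambda/n}+2L^{-1/2}\Big)\sqrt L\,\Lambda^{-4}=O(\Lambda^{-3/4}).
$$
Thus $\xi=\sum_i\hat v_i+\hat v$ has the required properties. ∎

### 6.3. Proof of Lemma 6.5

By the matrix Chernoff inequality, the event
$$
\mathcal E_I=\Big\{\sum_{i\le M_1}\phi_S(x_i)\phi_S(x_i)^H\succeq\frac{M_1\lambda}{10}I_D\Big\}
$$
has probability at least $1-De^{-M_1/(2L)}\ge1-N^{-a/2}$. On this event, least squares represents every $r\in\mathbb C^S$ as
$$
r=\sum_{i\le M_1}c_i\phi_S(x_i),\qquad\sum_i|c_i|\le\sqrt{10/\lambda}\,\|r\|_2 . \tag{12}
$$
Let $\zeta(x)$ be the extension of $\phi_S(x)$ in $\mathcal R_{M_1}$ with the smallest $\ell_\infty$-norm, with ties broken by the $\ell_2$-norm. It is a semialgebraic function of $\phi(x)$ and the sampled rows, and hence measurable. By (12), $\|\zeta(x)\|_\infty^2\le10L$.

Fix $x$. We bound $\|\zeta(x)\|_\infty$ by constructing a competing extension. Start with the residual $r=\phi_S(x)$, and set $b=a/24$.

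*One step.* Using the next data point $x_i$, add the vector
$$
w=L^{-1}[g_r]_\tau(x_i)\,\phi(x_i),\qquad\tau=\frac{\sqrt D\,\|r\|_2}{b\lambda},
$$
and replace $r$ by $r-w_S$. Conditionally on the past, (6) and (8) give, for every $l$,
$$
|w_l|\le\frac{\|r\|_2}{b\sqrt D},\qquad\Big|\mathbb Ew_l-\frac{r_l}L\Big|\le\frac{b\|r\|_2}{L\sqrt D},\qquad\mathbb E|w_l|^2\le\frac{\|r\|_2^2}{DL}. \tag{13}
$$
Expanding the square yields
$$
\mathbb E\|r-w_S\|_2^2\le\Big(1-\frac{1-2b}L\Big)\|r\|_2^2 . \tag{14}
$$

*One batch.* Perform $n=\lceil L\ln\Lambda\rceil$ steps, with residuals $r^{(0)},\dots,r^{(n)}$. Accept the batch if
$$
\max_i\|r^{(i)}\|_2^2\le\Lambda\|r^{(0)}\|_2^2\qquad\text{and}\qquad\|r^{(n)}\|_2\le\|r^{(0)}\|_2 .
$$
Otherwise, undo it. By (14) and the maximal inequality for supermartingales, the first condition fails with probability at most $1/\Lambda$. When it holds, the retained residual has norm at most $\|r^{(n)}\|_2$. Hence a batch multiplies the expected squared residual by at most
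$$
\Lambda^{-(1-2b)}+\Lambda^{-1}\le\Lambda^{-(1-3b)} .
$$

Every batch starts with $\|r^{(0)}\|_2^2\le D$. Stop its increments when the first condition fails, and apply Freedman's inequality with (13). Except with probability $N^{-5}$, the stopped sum in a given coordinate $l\notin S$ is $O(\Lambda^{3/2})$. For an accepted batch, the stopped sum is the full sum.

*All batches.* Run $\lfloor M_1/n\rfloor=O(\Lambda)$ batches. Except with probability $N^{-3}$, the accepted increments sum to at most $\Lambda^3$ in modulus in every coordinate outside $S$. Since $\lfloor M_1/n\rfloor\ln\Lambda=(1-o(1))M_1/L$, the final residual $r_f$ satisfies
$$
\mathbb E\|r_f\|_2^2\le De^{-(1-4b)M_1/L}\le D^{-1}N^{-a/2}.
$$
On $\mathcal E_I$, complete the extension by applying (12) to $r_f$. We obtain
$$
\mathbb E\big[\mathbf 1_{\mathcal E_I}(\|\zeta(x)\|_\infty-\Lambda^3)_+^2\big]\le\frac{10N^{-a/2}}{L\lambda^2}+\frac{10L}{N^3}=o(1/L),
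$$
uniformly in $x$. Integrating over $x$ and applying Markov's inequality proves the lemma. ∎

### 6.4. Proof of Thm. 6.3

Let $h_\circ=(K^{-1}\eta_\circ)^*/\kappa$, so that $f_{h_\circ}=g_\circ^*/\kappa$ and $\mathbb E|f_{h_\circ}|^2=1/\kappa$. Optimality in (2) says that the minimum of $\operatorname{Re}(h_\circ^T\eta)$ over $\mathcal C_0$ is $1$. Equivalently,
$$
\operatorname{Re}(s^Th_{\circ,S})-\|h_{\circ,S^c}\|_1=1 . \tag{15}
$$

Fix $a\in(0,1/4]$, small in terms of $\epsilon$, and let $h=(1+a)h_\circ$. We will find, w.h.p., a vector $w$ with
$$
f_w(x_i)=f_h(x_i)\ \text{ for all }i\le M,\qquad\|w\|_1<1+a . \tag{16}
$$
Then $w-h$ is a feasible direction for (1). By (15), the directional derivative of $\|\cdot\|_1$ at $\bar\theta$ along $w-h$ is at most $\|w\|_1-(1+a)<0$, which proves the theorem.

Set $z=[f_h]_a$ and $\nu=\mathbb E|z|^2\le(1+a)^2/\kappa$. By Markov's inequality, $z(x_i)=f_h(x_i)$ for all $i$, except with probability $CM\varrho/\kappa^2=o(1)$. We also have
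$$
M\le DN^{o(1)},\qquad M\nu=O(\Lambda),\qquad M^2\,\mathbb E|z|^4\le N^{o(1)} . \tag{17}
$$

*Step 1: a truncated Riesz product.* For $|u|=1$, define
$$
P(x,u)=1+2\operatorname{Re}(z(x)^*u)\in[1/2,3/2].
$$
Relative to the uniform law on the circle, this is a probability density with mean $z(x)$.

Let $H=(1-\epsilon/2)\ln(N/D)$. Let $\chi$ be the convolution of $\mathbf 1_{[-H,H]}$ with a fixed smooth probability density supported in $[-1,1]$. Then
$$
\chi(y)=\int\hat\chi(t)e^{jty}\,dt,\qquad\int|\hat\chi(t)|(1+|t|)^3dt\le C\Lambda . \tag{18}
$$
For $U=(u_1,\dots,u_M)$, define
$$
F(U)=\prod_{i\le M}P(x_i,u_i),\qquad\Psi=F\,\chi(\ln F),\qquad V(U)=\Psi(U)\,[1;u_1;\dots;u_M].
$$
Note that $0\le\Psi\le\min\{F,e^{H+1}\}$. Let $\bar V$ be the mean of $V$ over independent uniform $u_i$, with the data held fixed. Write $\mathbf z=[z(x_1);\dots;z(x_M)]$. We claim that
$$
\|\bar V-[1;\mathbf z]\|_2=o_P(1). \tag{19}
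$$

To see this, draw each $u_i$ from the density $P(x_i,\cdot)$. We have $(1+y)\ln(1+y)\le y+y^2/2+C|y|^3$ for $|y|\le1/2$. Therefore, under the joint law of the data and $U$, the mean of $\ln F$ lies in
$$
[0,(1+Ca)M\nu]\subset[0,(1-3\epsilon/4)\ln(N/D)],
$$
and its variance is $O(M\nu)=O(\Lambda)$.

Let $\rho$ be the conditional mean of $1-\chi(\ln F)$ given the data. Chebyshev's inequality gives $\mathbb E\rho=O(1/\Lambda)$. Given the data, the variables $u_i-z(x_i)$ are independent and centered, with variance at most one. Bessel's inequality therefore yields
$$
\|\bar V-[1;\mathbf z]\|_2\le\rho(1+\|\mathbf z\|_2)+\sqrt\rho .
$$
Since $\mathbb E\|\mathbf z\|_2^2=O(\Lambda)$, this proves (19).

*Step 2: exceptional frequencies and pairs.* Let
$$
T=\{l:\ 2|\mathbb E[z^*\phi_l]|\le1/M\}.
$$
By (9), $N-|T|\le4M^2B\nu=o(N)$. Call $(l,l')\in T^2$ *good* if
$$
\mathbb E[P(x,\phi_l)P(x,\phi_{l'})]\le1+3/M .
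$$
A pair that is not good satisfies $4|\mathbb E[\operatorname{Re}(z^*\phi_l)\,z^*\phi_{l'}]|>1/M$. By (9) and (17), for each $l$ there are at most $16M^2B\,\mathbb E|z|^4\le N^{o(1)}$ such indices $l'$.

*Step 3: replacing uniform phases by features.* Let $U^l=(\phi_l(x_i))_{i\le M}$. We show that
$$
\mathbb E\Big\|\frac1{|T|}\sum_{l\in T}V(U^l)-\bar V\Big\|_2^2\to0 . \tag{20}
$$

Let the extra index $0$ stand for uniform phases that are independent of the data, with an independent copy for each occurrence. Define $Q(l,l')=\mathbb E[V(U^{l'})^HV(U^l)]$. The left side of (20) is the average over $T^2$ of
$$
Q(l,l')-Q(l,0)-Q(0,l')+Q(0,0).
$$
It therefore suffices to show that $|Q-Q(0,0)|$ has average $o(1)$ over each of $T^2$, $T\times\{0\}$ and $\{0\}\times T$.

For $l,l'\in T$, we have
$$
|Q(l,l')|\le(M+1)e^{H+1}\,\mathbb EF(U^l)\le(M+1)e^{H+2},
$$
and $Q(0,0)\le M+1$. By Step 2 and (17), the pairs that are not good contribute at most
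$$
N^{-1+o(1)}Me^H\le N^{o(1)}(N/D)^{-\epsilon/2}=o(1).
$$

For the remaining pairs, fix $t,t'\in\mathbb R$ and put $\vartheta=(1+|t|)(1+|t'|)$. For $r\in\{0,1\}$, define
$$
A_r(l,l')=\mathbb E\Big[P(x,u)^{1+jt}u^r\,\big(P(x,u')^{1+jt'}u'^{\,r}\big)^*\Big].
$$
Here $u=\phi_l(x)$ and $u'=\phi_{l'}(x)$, with the same convention for the index $0$. By (18) and independence of the data points,
$$
Q=\iint\hat\chi(t)\hat\chi(t')^*\,\big[A_0^M+MA_1A_0^{M-1}\big]\,dt\,dt' . \tag{21}
$$
We need three estimates.

1. For good pairs, and for pairs containing the index $0$, we have $|A_0|\le1+3/M$.

2. Since $|P^{1+jt}-1|\le2(1+|t|)|z|$ and a uniform phase has mean zero, $|A_1(0,0)|\le4\vartheta\nu$.

3. Over each of the three index sets, $|A_r-A_r(0,0)|$ has average at most $C\vartheta^2\sqrt{B/N}$.

To prove the third estimate, expand $P(x,u)^{1+jt}u^r=\sum_{m\in\mathbb Z}c_m(x)u^m$, and define $c'_m$ likewise for $t'$. Two integrations by parts on the circle give $|c_m(x)|\le C(1+|t|)^2/(1+m^2)$. Then
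$$
A_r(l,l')-A_r(0,0)=\sum_{(m,m')\ne(0,0)}\mathbb E\big[c_m\,(c'_{m'})^*\,\phi_l^m\phi_{l'}^{-m'}\big].
$$
If an index is $0$, only the terms in which its harmonic is zero are present. In each term, apply (9) and Cauchy–Schwarz to the average over an index whose harmonic is non-zero. Summing over $m,m'$ gives the estimate.

By the first two estimates, the bracket in (21) differs from its value at $(0,0)$ by at most
$$
C(M+\vartheta M^2\nu)\,|A_0-A_0(0,0)|+CM\,|A_1-A_1(0,0)| .
$$
By the third estimate, (17) and (18), the remaining pairs contribute $O(\Lambda^3M\sqrt{B/N})$. This tends to zero because $\alpha<1/2$, and (20) follows.

*Step 4: exact interpolation.* Set $w^{(1)}_l=\Psi(U^l)/|T|$ for $l\in T$, and $w^{(1)}_l=0$ otherwise. By (19) and (20),
$$
\|w^{(1)}\|_1=1+o_P(1),\qquad\sum_i|f_{w^{(1)}}(x_i)-f_h(x_i)|^2=o_P(1).
$$
Let $Z$ be the $M\times N$ matrix with entries $\phi_l(x_i)$. Then
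$$
\mathbb E\|N^{-1}ZZ^H-I_M\|_F^2=M(M-1)N^{-2}\operatorname{tr}K^2\le M^2B/N\to0 .
$$
Hence, w.h.p., every $y\in\mathbb C^M$ equals $Zw^{(2)}$ for some $w^{(2)}$ with $\|w^{(2)}\|_1\le\sqrt N\|w^{(2)}\|_2\le2\|y\|_2$. Apply this to the residual of $w^{(1)}$. The vector $w=w^{(1)}+w^{(2)}$ then satisfies (16). ∎

### 6.5. Proof of Lemma 6.4

Let $\mathcal B=\{\eta:\eta_S=0,\ \|\eta\|_\infty\le1\}$. Let $\Pi$ be the projection onto this symmetric convex set in the norm $(\eta^HK^{-1}\eta)^{1/2}$. Then $\eta_\circ=s-\Pi s$, and $\mathrm{Id}-\Pi$ is odd and non-expansive. Therefore $s\mapsto g_\circ$ is an odd, $\lambda^{-1/2}$-Lipschitz map from $\mathbb C^S$ to $L^2(p)$.

A Steinhaus vector is a $\sqrt{2\pi}$-Lipschitz image of a standard Gaussian vector. Since $\sqrt\kappa=\|g_\circ\|_{L^2}$, Gaussian concentration gives the variance bound. For each fixed $\varphi\in L^2(p)$, it also gives
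$$
\mathbb P_s\big(\operatorname{Re}\mathbb E_x[\varphi^*g_\circ]>t\|\varphi\|_{L^2}\big)\le e^{-c\lambda t^2}. \tag{22}
$$

By (15), $\|h_\circ\|_1\le2\|h_{\circ,S}\|_1\le2\sqrt{L/\kappa}$. Thus the coefficients of $g_\circ$ have $\ell_1$-norm at most $2\sqrt{L\kappa}\le2L$. In particular, $|g_\circ|\le2L$, and $g_\circ$ lies in the convex hull of the $4N$ functions $4L\iota\phi_l^*$ with $\iota\in\{\pm1,\pm j\}$.

Fix a dyadic level $u\in[1,2L]$. Let $\mathcal G_u$ be the set of averages of $n=\lceil C(L/u)^2\Lambda\rceil$ of these functions, so that $|\mathcal G_u|\le(4N)^n$. Sample from the convex combination that represents $g_\circ$. Hoeffding's inequality and Fubini's theorem show that, for every $s$, some $\tilde g\in\mathcal G_u$ satisfies
$$
\mathbb P_x(|g_\circ-\tilde g|>u/4)\le N^{-4}. \tag{23}
$$

For $\tilde g\in\mathcal G_u$, put $E=\{|\tilde g|>u/2\}$ and $\varphi=\operatorname{sgn}(\tilde g)\mathbf 1_E$. By (22) and a union bound, w.h.p. over the signs,
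$$
\operatorname{Re}\mathbb E_x[\varphi^*g_\circ]\le C\sqrt{n\Lambda\,\mathbb P_x(E)/\lambda}
$$
for all levels $u$ and all $\tilde g\in\mathcal G_u$. For the function in (23), the left side is at least $\frac u4\mathbb P_x(E)-3LN^{-4}$. Solving for $\mathbb P_x(E)$ and using $u\le2L\le2N$, we obtain
$$
\mathbb P_x(|g_\circ|>u)\le\mathbb P_x(E)+N^{-4}\le\frac{CL^2\Lambda^2}{\lambda u^4}.
$$
Multiplying by $u^4$ and summing over the $O(\Lambda)$ dyadic levels gives the fourth-moment bound. ∎

### 6.6. Combining the Results: Proof of Thm. 3.1

*Part (a).* Fix $a>0$, small in terms of $\epsilon$, and set
$$
g=(1-a)g_\circ+ag_s,\qquad\kappa'=(1-a)\kappa+aL,\qquad t=2(1-a)/\kappa' .
$$
Then $\mathbb E[g\phi]\in\mathcal C_a$, $\mathbb E|g|^2\le\kappa'\le L$ and $t\asymp1/L$. Since $\ln I_0(u)\le u^2/4$, the bracket in (7) is at least $(1-a)^2/\kappa'$. Moreover,
$$
\frac{\kappa'\,(\ln(N/D)+a\Lambda)}{(1-a)^2}\le\kappa\ln(N/D)+CaL\Lambda
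$$
with an absolute constant $C$. For small $a$, the choice
$$
M_1=\big\lceil\max\{\kappa\ln(N/D),\,2L\ln D\}+\epsilon L\Lambda/2\big\rceil
$$
therefore satisfies the hypotheses of Thms. 6.1 and 6.2.

Take $\hat\eta$ from Thm. 6.1, and let $\hat\eta+e$ be its nearest point in $\mathcal C_{a/2}$. Take $\xi$ from Thm. 6.2. By (4), $M_1+M_2\le M$ for large $N$. Hence, w.h.p., $\eta=\hat\eta+\xi$ lies in $\mathcal R_M$, equals $s$ on $S$, and has modulus less than one elsewhere.

If $f_h$ vanishes on the data, then $\eta^Th=0$, and so
$$
\|\bar\theta+h\|_1\ge\|\bar\theta\|_1+\sum_{l\notin S}(1-|\eta_l|)\,|h_l| .
$$
Every minimizer of (1) is therefore supported on $S$. It equals $\bar\theta$ because the vectors $\phi_S(x_i)$ span $\mathbb C^S$.

*Part (b).* We have $\bar\kappa\ge D$ and $\lambda D\to\infty$. By Lemma 6.4, $\kappa/\bar\kappa\to1$ in probability. W.h.p. over the signs, it follows that
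$$
\varrho\le C(\Lambda/\lambda)^3=N^{o(1)},\qquad\frac{\varrho\Lambda}\kappa\le\frac{C\Lambda^4}{\lambda^3D}\to0,\qquad M\le(1-\epsilon/2)\,\kappa\ln(N/D).
$$
Thm. 6.3 applies to every sequence of sign patterns that satisfies these bounds, and hence uniformly over such patterns. Averaging over the signs proves (b).

*Part (c).* The condition on $\alpha$ gives
$$
2L\ln D\le(2\alpha/\lambda_0)D\Lambda\le(1-\alpha)D\Lambda\le M_\star .
$$
We also have $L\Lambda=O(M_\star)$ and $\kappa/\bar\kappa\to1$ in probability. Condition on the signs and apply (a) with a sufficiently small fixed value of its parameter $\epsilon$. This gives recovery for $M\ge(1+\epsilon)M_\star$. Part (b) gives failure for $M\le(1-\epsilon)M_\star$. ∎

## References

[1] A. Özçelikkale, "Sparse recovery with non-linear Fourier features," arXiv preprint, Feb. 2020.

[2] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *Adv. Neural Inf. Process. Syst.*, 2007.

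[3] E. J. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[4] R. Kueng and D. Gross, "RIPless compressed sensing from anisotropic measurements," arXiv:1205.1423.

[5] S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," arXiv:2005.06994.

[6] B. Adcock, S. Brugiapaglia and A. Gupta, "The devil in the (de)tails: an improved recovery guarantee for sparse approximation," arXiv:2606.26459.

[7] W. Burstein, A. Iosevich and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568.

[8] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, 2009.

[9] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Inf. Inference*, 2014.

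[10] "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[11] V. Duval and G. Peyré, "Exact support recovery for sparse spikes deconvolution," *Found. Comput. Math.*, 2015.

[12] S. van de Geer and P. Bühlmann, "On the conditions used to prove oracle results for the Lasso," *Electron. J. Stat.*, 2009.

[13] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, 2011.

[14] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, 2009.

[15] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, 2010.

[16] M. E. Dyer, Z. Füredi and C. McDiarmid, "Volumes spanned by random points in the hypercube," *Random Structures Algorithms*, 1992.

[17] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

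[18] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[19] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[21] L. Dümbgen, S. van de Geer, M. Veraar and J. Wellner, "Nemirovski's inequalities revisited," *Amer. Math. Monthly*, 2010.
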